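# Optimal Execution of Large Portfolios with Estimated Price Impact: Stability Beyond Convexity, and Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal strategy for liquidating $m$ assets is computed from estimated impact matrices, and the estimation errors can make the Hessian of the execution cost problem indefinite. Simulations suggest that sell-only constraints limit the damage. We prove that they do, and that this protection fails for large errors. We assume a fixed number of periods, holdings of comparable size, and independent Gaussian errors in the entries of the impact matrices, with a fixed positive share of the error in the permanent impact. The true problem is convex with bounded self-impacts and variances; its cross-impacts and correlations are otherwise arbitrary. Let $\sigma$ be of the order of $\sqrt m$ times the error per entry. For $\sigma$ bounded above and below, we find a constant $\eta>0$, independent of $m$, such that the following holds with high probability. If the smallest eigenvalue of the estimated Hessian is at least $-\eta$, the sell-only problem has a unique stationary point, with a dimension-free Lipschitz bound in the impact matrices. In a slightly smaller range, which also includes indefinite Hessians, we obtain asymptotically exact formulas for the actual and estimated objective values. When $\sigma$ exceeds a constant and dominates the suboptimality per asset of the naive strategy, the optimal strategy sells most assets in single blocks and is chaotic: it has no modulus of continuity that is uniform in $m$.

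**Keywords:** price impact, execution cost problem, estimation error, sensitivity analysis, disorder chaos

## 1 Introduction

An investor who liquidates a portfolio balances the expected cost of price impact against the risk of trading slowly. In the linear model of Almgren and Chriss (2000), the best strategy solves a quadratic program defined by a temporary and a permanent impact matrix. For $m$ assets, each matrix has $m^2$ entries, and these are estimated with a low signal-to-noise ratio (Min et al. (2018)). It is therefore important to know when the computed strategy can be trusted.

Moazeni et al. (2008) bounded the change in the strategy caused by errors in the impact matrices. Their bounds require a positive definite Hessian, and they diverge as its smallest eigenvalue tends to zero, with or without constraints. Their simulations produced two observations that these bounds do not address. First, requiring every trade to be a sale, which they call prohibiting short selling, consistently reduced the sensitivity. Second, small errors could make the Hessian indefinite, increasingly so for larger portfolios. Later work has considered robust formulations (Moazeni et al. (2013)) and misspecified impact for a single asset (Hey et al. (2023)).

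More is known for mean-variance portfolio selection. Jagannathan and Ma (2003) interpret nonnegativity constraints as shrinkage of the covariance matrix, and El Karoui (2010) computes the effect of estimation errors in high dimension. Methods from physics predict that nonnegativity constraints postpone the onset of instability (Kondor et al. (2017)) and that constrained portfolios can be chaotic (Garnier-Brun et al. (2021)). Related transitions are predicted for random ecosystems (Biroli et al. (2018)), where Akjouj et al. (2024) give a rigorous analysis in the convex range. To our knowledge, there are no such results for execution. Here the errors enter both the Hessian and the linear term, and their antisymmetric part couples the trading periods.

In this paper, we study the Gaussian error model of Moazeni et al. (2008) for large $m$ and a fixed number of periods. Our hypotheses are collected in Assumption 2.1. In particular, the true problem is convex and its diagonal entries are bounded, but its largest eigenvalues may grow with $m$, as they do in factor models. The relevant error level $\sigma$ is proportional to $\sqrt m$ times the error per entry.

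We first take $\sigma$ bounded above and below. We show that, for the purpose of sensitivity analysis, the sell-only constraints raise the smallest eigenvalue of the estimated Hessian by a constant independent of $m$, provided that this eigenvalue is not too negative (Theorem 3.1). If the true problem is uniformly strictly convex, the sell-only strategy thus remains unique and stable beyond the error level at which the unconstrained problem ceases to have a solution. We then compute the effect of the errors exactly to leading order, throughout the convex range and slightly beyond it (Theorem 4.1). They act like a Gaussian price drift together with a deterministic reduction of the impact.

For large $\sigma$, the behavior is different. The constrained strategy sells most assets in a single period (Theorem 5.1). If the errors also dominate the suboptimality of the naive strategy, then an arbitrarily small re-estimation moves a nonvanishing fraction of the traded volume, for infinitely many $m$ (Theorem 5.2). A fixed error per entry, however small, eventually places a growing portfolio in this regime when the naive strategy is optimal. The stabilizing effect seen in small simulations therefore does not extend to this limit.

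The proof of Theorem 3.1 uses a simple form of the no-gaps delocalization of Rudelson and Vershynin (2016). The proof of Theorem 4.1 adapts the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). See Berthier et al. (2020) for nonseparable versions of that method, and Ghane et al. (2026) for another approach to convex problems with matrix variables. Theorem 5.2 makes rigorous a cavity argument in the spirit of de Almeida and Thouless (1978) and Mézard et al. (1987). Disorder chaos is known for specific spin glasses, with stronger conclusions (Chatterjee (2009), Chen et al. (2018), Eldan (2020)), and Boursier et al. (2026) identify the free energy of vector spin glasses with product reference measures. Our Proposition 5.1 allows an arbitrary deterministic objective, for which no such formula is available. Our constants are not optimized, and we do not locate the transition between stability and chaos.

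The paper is organized as follows. The model is described in §2. Stability is proved in §3, and the exact formulas are derived in §4. Large errors are treated in §5, and §6 concludes.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, $\|\cdot\|_2$ is the spectral norm, and $|\cdot|$ is the length of a vector. The $i$th row of a matrix $X$, written as a column vector, is $X_i$. The letters $c$ and $K$ denote small and large positive constants. Unless stated otherwise, all constants depend only on the parameters $N$ and $L$ below, and $m$ is sufficiently large in terms of them. Standard Gaussian inequalities are used as in Ledoux and Talagrand (1991) and Boucheron et al. (2013).

## 2 The Execution Cost Problem with Estimated Impact Matrices

An investor liquidates holdings $\bar S\in\mathbb R^m$ in $N\ge2$ periods of length $\tau$. A strategy is a matrix $X\in\mathbb R^{m\times N}$ whose $k$th column $n_k$ is the trade in period $k$. The remaining position is $x_k=\sum_{l>k}n_l$. The sell-only strategies and the round trips form the sets

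$$\mathcal F=\{X\ge0:\ X\mathbf 1=\bar S\},\qquad \mathcal V=\{Y:\ Y\mathbf 1=0\}.$$

The *naive strategy* is $X^{\rm nv}=\bar S\mathbf 1^T/N$.

Let $H$ and $\Gamma$ be the temporary and permanent impact matrices. The expected cost is $\sum_k(x_k^T\Gamma n_k+\tau^{-1}n_k^THn_k)$, and the variance is $\tau\sum_kx_k^TCx_k$, where $C$ is the covariance matrix. Put $\Theta=\tau^{-1}(H+H^T)-\Gamma$ and $J_{kl}=\operatorname{sign}(l-k)$. Splitting $\Gamma$ into its symmetric and antisymmetric parts shows that the objective with risk aversion $\mu\ge0$ equals the constant $\frac12\bar S^T\Gamma\bar S$ plus

$$f(X)=\tfrac12\langle X^T\Theta X,\ I_N+J\rangle+\mu\tau\sum_kx_k^TCx_k .$$

The errors in the entries of $H$ and $\Gamma$ are independent centered Gaussians with standard deviations $\rho_H$ and $\rho_\Gamma$. Define

$$\rho^2=4\rho_H^2/\tau^2+\rho_\Gamma^2,\qquad b=\rho_\Gamma/\rho,\qquad \sigma=\rho\sqrt m/2,\qquad B=I_N+bJ .$$

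The estimate of $\Theta$ can then be written as $\hat\Theta=\Theta+\rho(G_s+bG_a)$. Here $G_s$ and $G_a$ are the symmetric and antisymmetric parts of an $m\times m$ matrix $G$ of independent standard normals. The investor minimizes $\hat f=f+\mathcal E$ over $\mathcal F$, where

$$\mathcal E(X)=\frac{\sigma}{\sqrt m}\sum_{i,j}G_{ij}X_i^TBX_j,\qquad \nabla\mathcal E(X)=\frac{\sigma}{\sqrt m}\left(GXB^T+G^TXB\right).\tag{1}$$

We recall that $\|G\|_2\le3\sqrt m$ with probability at least $1-e^{-cm}$. We also use the self-adjoint, order-preserving map

$$\mathcal S[Q]=\sigma^2(BQB^T+B^TQB)=2\sigma^2(Q+b^2JQJ^T).$$

Let $W$ and $\hat W$ be the Hessians of $f$ and $\hat f$ on $\mathcal V$, and let $\hat\lambda=\lambda_{\min}(\hat W)$. These Hessians are congruent to the block tridiagonal matrices of Moazeni et al. (2008). We view $W$ as an $m\times m$ array of blocks $W_{ij}$ acting on $\mathbf 1^\perp\subset\mathbb R^N$. The projection onto $\mathbf 1^\perp$ is $P$.

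**Assumption 2.1.** *For some $L\ge1$, we have $W\succeq0$, $W_{ii}\preceq LP$ and $1/L\le\bar S_i\le L$ for all $i$, and $b\ge1/L$.*

This assumption is in force throughout. Its first condition holds, for example, when $\Gamma$ is symmetric and $\Theta\succeq0$. Its second condition only restricts $\Theta_{ii}$ and $\mu\tau C_{ii}$.

A strategy $X\in\mathcal F$ is *stationary* if $\langle\nabla\hat f(X),X'-X\rangle\ge0$ for all $X'\in\mathcal F$. Equivalently, asset $i$ is traded only in periods where the gradient row $\nabla_i\hat f(X)$ is minimal. Adding a multiple of $\mathbf 1$ to a gradient row is immaterial, and we do so freely. For $w\in\mathbb R^N$, let $\operatorname{gap}(w)$ be the difference between its two smallest entries. At a stationary point, an asset whose gradient row has a positive gap is sold in a single block.

Given $\bar n\ge0$ with $\mathbf 1^T\bar n\le L$, call period $k$ *busy* if $\bar n_k\ge\kappa_0:=1/(2N^2L)$. Define

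$$\phi(\alpha,\beta)=\alpha\bar n+\beta J\bar n .$$

Every asset has a *main period*, in which at least $1/(NL)$ shares are sold. If $\bar n=\frac1m\sum_iX_i$, then the main period is busy for at least half of the assets. The same holds in expectation when $X$ is random and $\bar n=\frac1m\sum_i\mathbf EX_i$.

**Lemma 2.1.** *There is $c_0>0$ with the following property. Let $R>0$, and suppose that $w_k\le\min w+c_0R$ for some busy period $k$. If $\omega$ is uniform on $[-R,R]^2$, then $\operatorname{gap}(w+\phi(\omega))\ge c_0R$ with probability at least $c_0$.*

*Proof.* Take $R=1$ and $c_0\le\kappa_0/16$. Restrict $\omega=(\alpha,\beta)$ to $\alpha\le-1/2$ and $|\beta|\le\beta_0:=\kappa_0/(16L)$. If the $l$th entry of $w+\phi$ is within $c_0$ of the minimum, then $\phi_l\le\phi_k+2c_0$, and hence $\bar n_l\ge\kappa_0/2$.

For $l\ne l'$, we have $|(J\bar n)_l-(J\bar n)_{l'}|\ge\bar n_l+\bar n_{l'}$. For fixed $\alpha$, a gap below $c_0$ therefore confines $\beta$ to at most $N^2$ intervals of length $2c_0/\kappa_0$. Their total length is below $\beta_0$ when $c_0$ is small. $\square$

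## 3 The Stability of the Optimal Execution Strategy

In this section and the next, we assume that $1/L\le\sigma\le L$. The errors have two useful effects. They make the constraints of many assets strictly binding, and they spread the directions of small curvature over all large sets of assets.

**Lemma 3.1.** *There are $\epsilon,\delta>0$ such that the following holds with probability at least $1-e^{-cm}$. If $\hat\lambda\ge-\epsilon$, then every stationary $X$ satisfies $\operatorname{gap}(\nabla_i\hat f(X))\ge1$ for at least $\delta m$ assets.*

*Proof.* We compare the problem with one in which the row and column sums of $G$ are changed for a small random set of assets. Let $u=\mathbf 1/\sqrt m$, and write

$$G=(I-uu^T)G'(I-uu^T)+gu^T+u\tilde g^T-(u^Tg)uu^T,$$

where $G'$, $g$ and $\tilde g$ are independent and standard Gaussian. The pairs $\omega_i=\sigma(g_i+\tilde g_i,\ b(g_i-\tilde g_i))$ are independent Gaussians with covariance between $cI$ and $KI$.

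Fix a large $R$, and then a small $\epsilon\le R^{-2}$. Below, $K$ does not depend on $R$ or $\epsilon$. The law of $\omega_i$ is a mixture $(1-\epsilon)\nu_0+\epsilon\nu_1$, with $\nu_1$ uniform on $[-R,R]^2$. Draw independently $\omega_i^0\sim\nu_0$, $\omega_i^1\sim\nu_1$, and a set $\mathcal I$ containing each asset with probability $\epsilon$. Set $\omega_i=\omega_i^1$ on $\mathcal I$ and $\omega_i=\omega_i^0$ elsewhere. With probability at least $1-e^{-cm}$,

$$\|G\|_2\le3\sqrt m,\quad |\mathcal I|\le2\epsilon m,\quad \sum_i|\omega_i-\omega_i^0|\le KR\epsilon m,\quad \#\{i:|\omega_i^0|>\sqrt R\}\le m/8 .$$

Let $f^0$ be the objective built from $G'$ and the $\omega_i^0$. Let $X^0$ minimize it over $\mathcal F$, and put $v=\nabla f^0(X^0)$ and $\bar n=\frac1m\sum_iX_i^0$. For a stationary point $X$ of $\hat f$, put $Y=X-X^0$ and $z=\hat WY$. By (1),

$$\nabla_i\hat f(X)=v_i+z_i+\phi(\omega_i-\omega_i^0)+r_i,\qquad |r_i|\le KR\epsilon\le1 .\tag{2}$$

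Taking the inner product with $Y$ gives

$$\langle\nabla\hat f(X),-Y\rangle+\langle v,Y\rangle+\langle Y,\hat WY\rangle\le KR\epsilon m .\tag{3}$$

The first two terms are nonnegative, and the third is at least $-K\epsilon m$. Thus $\langle Y,(\hat W+\epsilon I)Y\rangle\le KR\epsilon m$. Since $0\preceq\hat W+\epsilon I\preceq T:=W+KI$, the vector $z$ lies in the deterministic ellipsoid

$$\mathcal Z=\{T^{1/2}y:\ \|y\|^2\le KR\epsilon m\}.$$

Condition on $G'$ and the $\omega_i^0$. For $z\in\mathcal Z$, define

$$w_i(z)=v_i+z_i-\phi(\omega_i^0),\qquad \Psi(z)=\sum_{i\in\mathcal I}\min\left\{1,\ \operatorname{gap}\big(w_i(z)+\phi(\omega_i^1)\big)/R\right\}.$$

The contributions of the $m$ assets are independent, lie in $[0,1]$, and are $K/R$-Lipschitz in $z_i$. Let $\bar\Psi(z)$ be the conditional mean of $\Psi(z)$. Symmetrization and the Sudakov–Fernique inequality give, for independent standard Gaussian vectors $\zeta_i$,

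$$\mathbf E\sup_{\mathcal Z}(\bar\Psi-\Psi)\le\frac KR\,\mathbf E\sup_{z\in\mathcal Z}\sum_{i\in\mathcal I}\zeta_i^Tz_i\le\frac KR\sqrt{R\epsilon m}\,\sqrt{\epsilon\operatorname{tr}T}\le\frac{K\epsilon m}{\sqrt R}.$$

By the bounded differences inequality, the supremum itself is at most $K\epsilon m/\sqrt R$ with probability at least $1-e^{-cm}$.

Return to $z=\hat WY$. The first term of (3) is at most $Km/R$, and it is a sum of nonnegative terms over the assets. Hence, for all but $m/8$ assets, $\nabla_i\hat f(X)$ is within $1$ of its minimum in the main period of $X_i^0$. Discard the exceptions, the assets in $\mathcal I$, those with $|\omega_i^0|>\sqrt R$, and those whose main period is not busy. At least $m/8$ assets remain.

By (2), $w_i(z)$ satisfies the hypothesis of Lemma 2.1 for each remaining asset. Therefore $\bar\Psi(z)\ge c_0^2\epsilon m/8$, and so $\Psi(z)\ge c_0^2\epsilon m/16$ for large $R$. Terms of $\Psi(z)$ with a gap below $3$ contribute at most $6\epsilon m/R$. At least $c_0^2\epsilon m/32$ terms thus have a gap of at least $3$. For these assets, (2) gives $\operatorname{gap}(\nabla_i\hat f(X))\ge1$. $\square$

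**Lemma 3.2.** *For every $\delta>0$, there is $\eta'>0$ such that the following holds with probability at least $1-e^{-cm}$. For all sets $A$ of at least $\delta m$ assets and all $Y\in\mathcal V$,*

$$\langle Y,(\hat W-\hat\lambda I)Y\rangle+\sum_{i\in A}|Y_i|^2\ge\eta'\|Y\|^2 .$$

*Proof.* Fix $A$. The positive semidefinite matrix $(\operatorname{tr}W_{ij})_{i,j\in A}$ has diagonal entries at most $NL$. It is therefore bounded by $2NL$ on a deterministic subspace $V\subset\mathbb R^A\subset\mathbb R^m$ of dimension $k=\lceil|A|/2\rceil$. Let $\mathcal V_1$ and $\mathcal V_2$ consist of the round trips whose columns lie in $V$ and in $V^\perp$, respectively. When $\|G\|_2\le3\sqrt m$, the form $U=\hat W-\hat\lambda I\succeq0$ is bounded by $K$ on $\mathcal V_1$.

Let $y$ be a unit minimizer of $\langle y,\hat Wy\rangle$ on $\mathcal V_2$. Choose a unit vector $e\perp\mathbf 1$ with $|ye|^2\ge1/N$. Both depend only on the compression of $G$ to $V^\perp$. Given this compression, the projection $\zeta$ of $(\hat Wy)e$ onto $V$ is Gaussian. By (1), its covariance is at least $2\sigma^2/(Nm)$ times the identity.

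If $\langle y,Uy\rangle\le\theta$, the Cauchy–Schwarz inequality for $U$ gives $|\zeta|\le K\sqrt\theta$. The probability of the latter event is at most $(K\theta m/k)^{k/2}$, which is below $4^{-m}$ for small $\theta=\theta(\delta)$. By a union bound, $U\succeq\theta I$ on $\mathcal V_2$ for every $A$. Writing $Y=Y^{(1)}+Y^{(2)}$ along $\mathcal V_1\oplus\mathcal V_2$, we obtain

$$\sqrt\theta\,\|Y^{(2)}\|\le\|U^{1/2}Y\|+K\|Y^{(1)}\|,\qquad \|Y^{(1)}\|^2\le\sum_{i\in A}|Y_i|^2 .$$

This proves the lemma. $\square$

**Theorem 3.1.** *Let Assumption 2.1 hold and $1/L\le\sigma\le L$. There is $\eta>0$ such that the following holds with probability at least $1-e^{-cm}$. If $\hat\lambda\ge-\eta$, then $\hat f$ has exactly one stationary point $\hat X$ in $\mathcal F$, and*

$$\langle\nabla\hat f(X),X-\hat X\rangle\ge(\hat\lambda+2\eta)\|X-\hat X\|^2\qquad\text{for all }X\in\mathcal F.\tag{4}$$

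*Moreover, for every $E\in\mathbb R^{m\times m}$, every stationary point $X'$ of the problem with impact matrix $\hat\Theta+E$ satisfies*

$$\|X'-\hat X\|\le\frac{N\,|\bar S|}{\hat\lambda+2\eta}\,\|E\|_2 .\tag{5}$$

*Proof.* Let $\hat X$ be a global minimizer, let $A$ be the set of assets given by Lemma 3.1, and put $Y=X-\hat X$. For $i\in A$, we have $\hat X_i=\bar S_ie_k$ for some $k$, and

$$\nabla_i\hat f(\hat X)^TY_i\ge\bar S_i-X_{ik}\ge|Y_i|^2/(2L).$$

For the other assets, the left side is nonnegative. Lemma 3.2 yields

$$\langle\nabla\hat f(X),Y\rangle=\langle\nabla\hat f(\hat X),Y\rangle+\langle Y,\hat WY\rangle\ge\left(\hat\lambda+\frac{\eta'}{2L}\right)\|Y\|^2 .$$

This proves (4) with $\eta=\min\{\epsilon,\eta'/(4L)\}$.

The perturbation $E$ changes the gradient at $X'$ by at most $\|E\|_2\|I_N+J\|_2\|X'\|\le N\|E\|_2|\bar S|$. Stationarity of $X'$ and (4) give (5). The case $E=0$ gives uniqueness. $\square$

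The matrix $E$ in (5) may have any size and may depend on $G$, and neither problem needs to be convex. By contrast, the bound in Theorem 3.3 of Moazeni et al. (2008) requires both problems to be strictly convex. It also contains a factor $\sqrt m$ and the inverse square of the smallest eigenvalue.

To express the result in terms of the error level, put $\ell(\sigma)=\mathbf E\hat\lambda$. Since $\hat\lambda$ is $K\sigma/\sqrt m$-Lipschitz in $G$, it concentrates around $\ell(\sigma)$.

**Corollary 3.1.** *Let Assumption 2.1 hold and $W\succeq I/L$. Then $\ell$ has a unique zero $\sigma_0\in[c,K]$, and there is $\eta_0>0$ with the following properties.*

*(a) For each $\sigma\le(1+\eta_0)\sigma_0$, with probability at least $1-e^{-cm}$, the sell-only problem has a unique stationary point, and $\|X'-\hat X\|\le K|\bar S|\,\|E\|_2$ for all $E$ and $X'$ as in (5).*

*(b) If $\sigma\ge(1+\varepsilon)\sigma_0$ for a fixed $\varepsilon>0$, then the problem without sign constraints is unbounded below with probability tending to one.*

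*Proof.* The function $\ell$ is concave and $K$-Lipschitz, and $\ell(0)\ge1/L$. Test $\hat W$ on $ue^T$, where $e\perp\mathbf 1$ is a unit vector and $u$ is the lowest eigenvector of $G_s$. Since $u$ is uniform on the sphere, this gives $\ell(\sigma)\le L-c\sigma$. Hence $\sigma_0\in[c,K]$.

For small $\sigma$, part (a) follows from $\hat\lambda\ge1/(2L)$. For the remaining values, apply Theorem 3.1 with a larger $L$, and choose $\eta_0$ so that $\ell\ge-\eta/2$. In part (b), concavity gives $\ell(\sigma)\le-\varepsilon/L$, and concentration gives $\hat\lambda<0$. $\square$

## 4 The Sensitivity of the Efficient Frontier

Following Broadie (1993), we distinguish the *actual* value $f(\hat X)$ from the *estimated* value $\hat f(\hat X)$. We compute both from a problem in which only the linear term is random.

Let $Q$ and $\chi=P\chi P$ be positive semidefinite $N\times N$ matrices, and put $\Lambda=\mathcal S[\chi]$. When $W-I_m\otimes P\Lambda P\succ0$, define

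$$F(h)=\arg\min_{X\in\mathcal F}\left\{f(X)-\tfrac12\langle X\Lambda,X\rangle-\langle h,X\rangle\right\}.\tag{6}$$

Let $h$ have independent rows with law $\mathcal N(0,\mathcal S[Q]+I_N/m)$. The term $I_N/m$ only serves to give $h$ a density. Write $\partial_jF_i$ for the Jacobian of row $i$ of $F$ with respect to row $j$ of $h$. We consider the equations

$$Q=\frac1m\mathbf E\,F(h)^TF(h),\qquad \chi=\frac1m\sum_i\mathbf E\,\partial_iF_i(h),\tag{7}$$

and the order-preserving map

$$\mathcal T[D]=\frac1m\sum_{i,j}\mathbf E\left[\partial_jF_i\ \mathcal S[D]\ (\partial_jF_i)^T\right].$$

A solution of (7) is *$a$-regular*, for $0<a<1$, if $W-I_m\otimes P\Lambda P\succeq aI$ and $\|\mathcal T^k[I_N]\|_2\le a^{-1}(1-a)^k$ for all $k\geq 1$.

We use the following result of Bandeira et al. (2024, Theorem 1.1 and equation (1.6)), which incorporates a formula of Lehner (1999). If $W$ is a fixed symmetric $d\times d$ matrix and $\mathcal G$ is a centered symmetric Gaussian matrix, then

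$$\left|\mathbf E\lambda_{\min}(W+\mathcal G)-\sup_{M\succ0}\lambda_{\min}\left(W-M^{-1}-\mathbf E[\mathcal GM\mathcal G]\right)\right|\le K\left(\|\mathrm{Cov}(\mathcal G)\|_2\|\mathbf E\mathcal G^2\|_2\right)^{1/4}(\log d)^{3/4}.\tag{8}$$

Here $\mathrm{Cov}(\mathcal G)$ is the covariance matrix of the entries. By operator concavity in $M$, the supremum may be restricted to real matrices.

**Lemma 4.1.** *There are constants $a>0$ and $0<\eta_1\le\eta/2$ such that (7) has an $a$-regular solution whenever $\ell(\sigma)\ge-\eta_1$.*

*Proof.* Apply (8) to $\mathcal G=\hat W-W$, for which $\|\mathrm{Cov}(\mathcal G)\|_2\le K/m$. We obtain $M$ with $W-M^{-1}-\mathbf E[\mathcal GM\mathcal G]\succeq-2\eta_1I$. Put $Z=(M^{-1}+\eta_1I)^{-1}\preceq M$ and $\chi_0=\frac1m\sum_iZ_{ii}$.

By (1), $\mathbf E[\mathcal GZ\mathcal G]$ equals $I_m\otimes P\mathcal S[\chi_0]P$ plus $1/m$ times terms linear in the blockwise transpose of $Z$. These remaining terms have norm at most $K\|Z\|_2/m\le K/(\eta_1m)$. Hence

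$$W-I_m\otimes P\mathcal S[\chi_0]P\succeq Z^{-1}-4\eta_1I .\tag{9}$$

Take $4\eta_1\le1$. The diagonal blocks of (9) show that $Z_{ii}\succeq P/(L+1)$ and $\chi_0\preceq KP$.

Let $\theta=p_0/(2L+2)$, where $p_0\in(0,1)$ is a constant specified below, and take $\eta_1\le\theta/(4L^2)$. Put $\chi_1=\chi_0-\theta P\succeq\theta P$. For $0\preceq\chi\preceq\chi_1$, inequality (9) gives

$$U_\chi:=W-I_m\otimes P\mathcal S[\chi]P\succeq Z^{-1}+\sigma^2\theta I .$$

The right sides $(Q^+,\chi^+)$ of (7) are therefore defined on the set $\{Q\succeq0,\ \operatorname{tr}Q\le L^2\}\times\{0\preceq\chi\preceq\chi_1\}$. They are continuous there, by Gaussian integration by parts. Multiply $\chi^+$ by the largest factor in $(0,1]$ that makes it at most $\chi_1$. By Brouwer's theorem, the resulting map has a fixed point $(Q,\chi)$.

We claim that at this point $\frac1m\sum_i\mathbf P(F_i\text{ is a single block})\ge p_0$, with $p_0$ independent of $\theta$ and $\eta_1$. Let $\bar n=\frac1m\sum_i\mathbf EF_i$. Since $Q\succeq\bar n\bar n^T$, the row $h_i$ contains an independent summand $\phi(\omega_i)$, where $\omega_i\sim\mathcal N(0,2\sigma^2\operatorname{diag}(1,b^2))$.

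Shift $h_i$ by $-\phi(\omega)$, with $\omega$ uniform on $[-R,R]^2$. The optimality conditions show that the resulting change $Y$ in $F$ satisfies $\langle Y,U_\chi Y\rangle\le KR$. Since $(U_\chi)_{ii}\preceq LP$, the $i$th gradient row of (6) changes by $\phi(\omega)+O(\sqrt R)$. On average over $i$, asset $i$ was traded in a busy period with probability at least $1/2$. For a large constant $R$, Lemma 2.1 shows that it is a single block after the shift with average probability at least $c_0/2$. The likelihood ratio of the shift is bounded in $L^2$ by a constant. The claim follows from the Cauchy–Schwarz inequality.

For almost every $h$, the Jacobian $\nabla F$ equals $(U_\chi)_{\mathcal A}^{-1}$. This denotes the inverse of the compression of $U_\chi$ to the tangent space $\mathcal A$ of the active face, extended by zero. Put $\Delta=\chi_1-\chi$. Convexity and monotonicity of the matrix inverse give

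$$\nabla F+\nabla F\,(I_m\otimes\mathcal S[\Delta])\,\nabla F\preceq(U_{\chi_1})_{\mathcal A}^{-1}\preceq Z .$$

The $i$th diagonal block of the middle term vanishes when $F_i$ is a single block. Averaging the diagonal blocks, we find

$$\chi^++\mathcal T[\Delta]\preceq\chi_0-\frac{p_0}{L+1}P=\chi_1-\theta P .$$

Thus the scaling factor equals one, and (7) holds. Moreover, $\theta P\preceq\Delta\preceq KP$ and $\mathcal T[\Delta]\preceq\Delta-\theta P\preceq(1-c)\Delta$. Since $\mathcal T[I_N]\preceq KP$, the solution is regular. $\square$

**Theorem 4.1.** *Consider a sequence of problems with $m\to\infty$ that satisfy Assumption 2.1, $1/L\le\sigma\le L$ and $\ell(\sigma)\ge-\eta_1$. Let $(Q,\chi)$ be any $a$-regular solutions of (7), with $a$ fixed. Then*

$$f(\hat X)=\mathbf Ef(F(h))+o_P(m),\qquad \hat f(\hat X)=f(\hat X)-m\langle Q,\Lambda\rangle+o_P(m).$$

*For any deterministic $1$-Lipschitz functions $\varphi=\varphi_m$, we also have $\varphi(\hat X)=\mathbf E\varphi(F(h))+o_P(\sqrt m)$.*

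*Proof.* Constants in this proof may depend on $a$. We construct an almost stationary strategy in a fixed number $r$ of steps, and then apply (4).

Let $h^0=\Xi_0\mathcal S[Q]^{1/2}$, where $\Xi_0$ is standard Gaussian and independent of $G$. Set $X^{t+1}=F(h^t)$, with $h^t$ defined below. Choose orthonormal vectors $v_1,\dots,v_{rN}$ successively, so that the span of the first $tN$ contains the columns of $X^1,\dots,X^t$.

Given the products $Gv_l$ and $G^Tv_l$ for $l<j$, the compression of $G$ to the orthogonal complement of $v_1,\dots,v_{j-1}$ is still standard Gaussian. The components of $Gv_j$ and $G^Tv_j$ orthogonal to $v_1,\dots,v_j$ can therefore be completed to standard Gaussian vectors $\xi_j$ and $\tilde\xi_j$, independent of each other and of the past. We have $v_l^TGv_j=\tilde\xi_l^Tv_j$ for $l<j$, while $\tilde\xi_l^Tv_j=O_P(1)$ for $l\ge j$. Collecting the vectors into matrices, we obtain

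$$GV=\Xi+V\tilde\Xi^TV+O_P(1),\qquad G^TV=\tilde\Xi+V\Xi^TV+O_P(1).$$

Define $h^t=-\sigma m^{-1/2}(\Xi V^TX^tB^T+\tilde\Xi V^TX^tB)$. This involves only the first $tN$ columns, so the construction is well defined. By (1),

$$\nabla\mathcal E(X^r)=-h^r+\frac{\sigma}{\sqrt m}V\left(\tilde\Xi^TX^rB^T+\Xi^TX^rB\right)+O_P(1).\tag{10}$$

Write $h^t=\Xi_*A_t$ with $\Xi_*=(\Xi_0,\Xi,\tilde\Xi)$. The matrices $A_t$ are bounded. For $s,t\ge1$, they satisfy $A_s^TA_t=\mathcal S[(X^s)^TX^t/m]$ and $A_0^TA_t=0$.

The map $F$ is $1/a$-Lipschitz. For bounded deterministic $A$ and $A'$, the Poincaré inequality shows that the quantities

$$\frac1mF(\Xi_*A)^TF(\Xi_*A'),\qquad \frac1m\Xi_*^TF(\Xi_*A),\qquad \frac{\varphi(F(\Xi_*A))}{\sqrt m},\qquad \frac{f(F(\Xi_*A))}m\tag{11}$$

have variances $O(1/m)$. They are also Lipschitz in $(A,A')$, with constant $O(1+\|\Xi_*\|^2/m)$. For the last quantity, we use that $f(F(h))$ equals $\frac12\langle F\Lambda,F\rangle+\langle h,F\rangle$ plus the optimal value of (6), which is $K\sqrt m$-Lipschitz in $h$. A net argument shows that (11) concentrates uniformly in $A$ and $A'$. We may therefore substitute the random matrices $A_t$. Up to $o(1)$, we may also replace them by nearby matrices with prescribed nearby Gram matrices.

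By induction, $(X^t)^TX^t/m=Q+o_P(1)$ and $(X^t)^TX^{t+1}/m=R_t+o_P(1)$. Here $R_0=0$ and $R_t=\frac1m\mathbf EF(h)^TF(h')$, where $h$ and $h'$ have the law in (7) and row cross-covariance $\mathcal S[R_{t-1}]+I_N/m$. Such a pair is conditionally independent given a common Gaussian part, with conditional row covariance $\mathcal S[Q-R_{t-1}]$. Hence $R_t\succeq0$, and the conditional Poincaré inequality gives

$$0\preceq Q-R_t\preceq\mathcal T[Q-R_{t-1}].$$

By regularity, $\|X^r-X^{r-1}\|+\|h^r-h^{r-1}\|\le(\varepsilon_r+o_P(1))\sqrt m$, where $\varepsilon_r\to0$ as $r\to\infty$.

Gaussian integration by parts in (11) gives $\Xi_*^TX^r/m=A_{r-1}\chi+o_P(1)$. The second term of (10) is thus $-X^{r-1}\Lambda+o_P(\sqrt m)$. Consequently,

$$\nabla\mathcal E(X^r)=-h^{r-1}-X^r\Lambda+e,\qquad \|e\|\le(K\varepsilon_r+o_P(1))\sqrt m .\tag{12}$$

Put $Y=X^r-\hat X$. The optimality condition for $X^r=F(h^{r-1})$ gives $\langle\nabla\hat f(X^r),Y\rangle\le\langle e,Y\rangle$. Since $\hat\lambda\ge-\eta$ with probability tending to one, (4) yields $\|Y\|\le\|e\|/\eta$. It follows that

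$$0\le\hat f(X^r)-\hat f(\hat X)\le K\|e\|^2,\qquad |\mathcal E(X^r)-\mathcal E(\hat X)|\le K\sqrt m\,\|e\| .$$

Finally, $\mathcal E(X^r)=\frac12\langle\nabla\mathcal E(X^r),X^r\rangle$ and $\langle h^{r-1},X^r\rangle/m=\langle\mathcal S[Q],\chi\rangle+o_P(1)$. Since $\langle\mathcal S[Q],\chi\rangle=\langle Q,\Lambda\rangle$, equation (12) gives $\mathcal E(X^r)/m=-\langle Q,\Lambda\rangle+O(\varepsilon_r)+o_P(1)$. The three assertions follow from (11) by letting $m\to\infty$ and then $r\to\infty$. $\square$

The estimated value thus understates the actual value by $m\langle Q,\Lambda\rangle$ to leading order. If $\tau\|C\|_2$ and $\mu$ are bounded, the standard deviation of the cost is a Lipschitz function of $X$. The theorem then determines both coordinates of the actual and estimated frontiers.

As an illustration, take $N=2$, $\Theta=I$, $\mu=0$ and $\bar S=\mathbf 1$, so that $\sigma_0\to1/\sqrt8$. Without sign constraints, the semicircle law gives the limiting loss per asset

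$$\frac{b^2}{8}\left(\frac1{\sqrt{1-8\sigma^2}}-1\right)\qquad(\sigma<1/\sqrt8),$$

which diverges at the threshold. With the constraints, the limiting form of (7) is

$$\lambda=\frac{1+\sqrt{1-8p\sigma^2}}2,\qquad p=\mathbf P(\zeta^2<\lambda^2/2),\qquad q=\mathbf E\min\{\zeta^2/\lambda^2,\ 1/2\},$$

where $\zeta\sim\mathcal N(0,\sigma^2(2q+b^2))$. The loss per asset is $q/2$, and $p$ is the fraction of assets traded in both periods in (6). The constraints replace $\sigma^2$ by $p\sigma^2$ under the square root. At $\sigma=1/\sqrt8$ and $b=1$, we find $p\approx0.78$ and $q/2\approx0.11$.

## 5 The Sensitivity to Large Estimation Errors

We now remove the upper bound on $\sigma$, which may grow with $m$. The constants in this section do not depend on $\sigma$.

**Theorem 5.1.** *Under Assumption 2.1, with probability at least $1-1/m$, every local minimizer of $\hat f$ on $\mathcal F$ sells all but $K(m/\sigma^2+\log m)$ assets in single blocks.*

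*Proof.* Fix two periods $k\ne l$. Let $A$ be the set of assets traded in both, and let $n=|A|$. Put $e=(e_k-e_l)/\sqrt2$ and $T_{ij}=e^TW_{ij}e$. For $u$ supported on $A$, both directions $\pm ue^T$ are feasible. Local optimality gives

$$T_{AA}+2\sigma m^{-1/2}(G_s)_{AA}\succeq0 .$$

The negative part of $(G_s)_{AA}$ therefore has trace at most $Ln\sqrt m/(2\sigma)$.

For a fixed set $A$, this trace has mean at least $cn^{3/2}$ and is $\sqrt n$-Lipschitz in $G$. It is at least half its mean except with probability $e^{-cn^2}$. A union bound covers all sets with $n\ge K\log m$, and for these sets we obtain $n\le Km/\sigma^2$. Summing over the pairs of periods completes the proof. $\square$

To measure sensitivity, let $\hat X(G)$ be any measurable choice of global minimizer. For $0<t<1$, let $G'=tG+\sqrt{1-t^2}\,G''$, where $G''$ is an independent copy of $G$. Define

$$d_m(t)=\frac1m\mathbf E\|\hat X(G)-\hat X(G')\|^2 .$$

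The two estimates are equally accurate, and their difference is of order $\sqrt{1-t}$ relative to the error in either. A sequence of problems is *stable* if $\inf_{t<1}\limsup_md_m(t)=0$, and *chaotic* otherwise. In the range of Corollary 3.1(a), we have $d_m(t)\le K(1-t)+o(1)$.

**Lemma 5.1.** *Let $\Phi$ be a convex $K$-Lipschitz function of a standard Gaussian vector $\gamma$, of any dimension. Let $\Pi$ be an orthogonal projection of rank at most $N$, and put $\bar\Phi=\mathbf E[\Phi\mid\Pi\gamma]$. Then $\bar\Phi$ is convex. If $\mathbf E|(I-\Pi)\nabla\Phi|^2\le\varepsilon^2$, then $\mathbf E|\Pi\nabla\Phi-\nabla\bar\Phi|\le K\sqrt\varepsilon$.*

*Proof.* Convexity is preserved by averaging. We may assume $\varepsilon\le1$. The Poincaré inequality gives $\mathbf E(\Phi-\bar\Phi)^2\le\varepsilon^2$.

Let $e$ be a unit vector in the range of $\Pi$, and let $0<s\le1$. The difference $(\Phi(\gamma+se)-\Phi(\gamma))/s-\partial_e\Phi(\gamma)$ is nonnegative. Its mean is at most $Ks$, because a shift by at most $s$ changes the law of $\gamma$ by at most $s$ in total variation. The same holds for $\bar\Phi$. By the Cauchy–Schwarz inequality, the two difference quotients differ by at most $K\varepsilon/s$ in $L^1$. Take $s=\sqrt\varepsilon$. $\square$

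The next proposition says that a stable strategy consisting mostly of blocks cannot fit the errors. It uses no property of $f$.

**Proposition 5.1.** *Let $1/L\le\bar S_i\le L$. Let $\hat X(G)$ minimize $f+\mathcal E$ over a compact subset of $[0,L]^{m\times N}$, where $f$ is any deterministic continuous function. Suppose that the expected fraction of rows $i$ with an entry outside $\{0,\bar S_i\}$ is at most $\beta+o(1)$. If the sequence is stable, then*

$$\liminf_{m\to\infty}\frac{|\mathbf E\,\mathcal E(\hat X)|}{\sigma m}\le K\beta^{1/4}.$$

*Proof.* Divide the objective by $\sigma$ and change the sign of $G$. We may then assume that $\sigma=1$ and that $\hat X$ maximizes $\mathcal E-f$. Fix $0<\varepsilon<1$, and choose $t$ with $d_m(t)\le\varepsilon$ for large $m$. Write $X=\hat X(G)$ and $X'=\hat X(G')$. Below, $K$ is independent of $\varepsilon$ and $t$.

*Step 1: Resampling one asset.* Let $i$ be a uniformly random asset. Let $\gamma=(\gamma_1,\gamma_2)$ be the off-diagonal entries of row $i$ and column $i$ of $G$, and define $\gamma'$ likewise for $G'$. Let $Z$ and $Z'$ be the maximizers after $(\gamma,\gamma')$ is replaced by an independent copy. Let $\mathcal H$ be generated by $i$, this copy, and the other entries of $G$ and $G'$.

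Expand $X$ in Hermite polynomials of $G$. A term of degree $k$ has weight $2(1-s^k)$ in $md_m(s)$. It involves at most $2k$ assets, so its weight in $\mathbf E\|X-Z\|^2$ is at most $2\min\{1,2k/m\}$. Thus $\mathbf E\|X-Z\|^2\le2md_m(s)$ for every fixed $s<1$ and large $m$. By stability,

$$\mathbf E\|X-Z\|^2+\mathbf E\|X'-Z'\|^2=o(m).\tag{13}$$

From now on, delete row $i$ from $Z$ and $Z'$. Let $\mathbf Q$ be the Gram matrix of the $2N$ columns of $(Z,Z')/\sqrt m$, and let $\xi=(X_i,X_i')$. For any fixed continuous matrix-valued function $M$,

$$\mathbf E\,\xi^TM(\mathbf Q)\xi\le\sup_{\mathbf Q}\langle M(\mathbf Q),\mathbf Q\rangle+o(1).\tag{14}$$

Indeed, (13) allows us to replace $\mathbf Q$ by the Gram matrix of $(X,X')/\sqrt m$, and that matrix is the average of $\xi\xi^T$ over $i$.

Pass to a subsequence along which $Z^TZ/m$ converges in law. Choose $\kappa>0$ so that the limit has an eigenvalue in $(0,\kappa]$ with probability below $\varepsilon$. There are then $\kappa_m\to0$ and an event $\Omega\in\mathcal H$, of probability at least $1-2\varepsilon$, on which neither $Z^TZ/m$ nor $Z'^TZ'/m$ has an eigenvalue in $[\kappa_m,\kappa]$. Write $\mathbf E_\Omega$ for $\mathbf E[1_\Omega\,\cdot\,]$.

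Let $\Pi$ and $\Pi'$ be the spectral projections of these two matrices for the eigenvalues above $3\kappa/4$. Put $U=Z\Pi$ and $U'=Z'\Pi'$. On $\Omega$, we have $\|Z-U\|^2=o(m)$. Applying (14) to a continuous spectral cutoff near zero gives $\mathbf E_\Omega|(I-\Pi)X_i|^2\to0$. The same statements hold for the primed quantities.

*Step 2: The trades of asset $i$ depend on a Gaussian vector of dimension at most $N$.* Define

$$h=\mathcal L\gamma:=m^{-1/2}\,\Pi\,(BU^T\gamma_1+B^TU^T\gamma_2).$$

On $\Omega$, we have $2\kappa\Pi\preceq\mathcal L\mathcal L^T=\Pi\mathcal S[U^TU/m]\Pi\preceq K\Pi$. Given $\mathcal H$, the maximal value $\Phi$ is a convex $K$-Lipschitz function of $\gamma$. Almost everywhere, $\partial\Phi/\partial G_{jk}=m^{-1/2}X_j^TBX_k$. Step 1 therefore gives

$$\mathbf E_\Omega|\nabla_\gamma\Phi-\mathcal L^TX_i|^2\to0 .$$

Apply Lemma 5.1 conditionally on $\mathcal H$, with the projection onto the range of $\mathcal L^T$. Let $F$ be the gradient of the convex function $h\mapsto\mathbf E[\Phi\mid\mathcal H,h]$ on the range of $\Pi$. It is $\mathcal H$-measurable and bounded by $K/\sqrt\kappa$. Defining $h'$ and $F'$ in the same way, we obtain

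$$\mathbf E_\Omega|X_i-F(h)|^2+\mathbf E_\Omega|X_i'-F'(h')|^2\to0 .\tag{15}$$

*Step 3: A bound on the derivative.* Let $\mathcal H^+$ be generated by $\mathcal H$, $U^T\gamma_1$ and $U^T\gamma_2$. Then $F(h)$ is $\mathcal H^+$-measurable. Let $P_U$ be the projection onto the column space of $U$. Given $\mathcal H^+$, the vector $h'$ is Gaussian, with some mean $\bar h$ and with covariance

$$\Sigma=\Pi'\mathcal S[D]\Pi'\succeq D,\qquad D:=\frac1mU'^T(I-t^2P_U)U'\succeq\tfrac34(1-t^2)\kappa\,\Pi' .$$

Inverses below are taken on the range of $\Pi'$. Let $A=(U^TU)^+U^TU'$, so that $ZA=UA=P_UU'$. Then $\frac1m(U'-UA)^T(U'-UA)\preceq D$. Consequently, the quadratic form

$$\xi^TM\xi=|D^{-1/2}(\Pi'X_i'-A^TX_i)|^2$$

satisfies $\langle M,\mathbf Q\rangle\le N$.

The matrix $M$ is a function of $\mathbf Q$. It is continuous except where a diagonal block of $\mathbf Q$ has the eigenvalue $3\kappa/4$. Multiply $M$ by a continuous cutoff that vanishes near this set and equals one when neither block has an eigenvalue in $(\kappa/2,\kappa)$. Then (14) and (15) give

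$$\mathbf E_\Omega\left|D^{-1/2}\big(F'(h')-A^TF(h)\big)\right|^2\le N+o(1).\tag{16}$$

Let $\bar F(y)$ be the average of $F'(y+\Sigma^{1/2}\zeta)$ over a standard Gaussian vector $\zeta$. This is an $\mathcal H$-measurable gradient of a smooth convex function, so $\nabla\bar F\succeq0$. Gaussian integration by parts gives

$$\|\nabla\bar F(\bar h)\|_2\le\operatorname{tr}\nabla\bar F(\bar h)=\mathbf E\left[(h'-\bar h)^T\Sigma^{-1}\big(F'(h')-A^TF(h)\big)\ \middle|\ \mathcal H^+\right].$$

Since $\Sigma^{-1}\preceq D^{-1}$, the Cauchy–Schwarz inequality and (16) imply

$$\mathbf E_\Omega\|\nabla\bar F(\bar h)\|_2^2\le N^2+o(1).\tag{17}$$

This bound is independent of $t$, $\kappa$ and $f$.

*Step 4: A smooth function that is almost two-valued is almost constant.* We have $\bar F(\bar h)=\mathbf E[F'(h')\mid\mathcal H^+]$, and $F(h)$ is another $\mathcal H^+$-measurable predictor of $F'(h')$. By (15),

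$$\mathbf E_\Omega|X_i'-\bar F(\bar h)|^2\le d_m(t)+o(1)\le\varepsilon+o(1).$$

Let $\varrho(u)$ be the distance from $u$ to $\{0,\bar S_i\}$. Each coordinate $\bar F_k=\bar F_k(\bar h)$ then satisfies $\mathbf E_\Omega\varrho(\bar F_k)^2\le K(\varepsilon+\beta)+o(1)$. Put

$$\vartheta(u)=\frac4{\bar S_i}\int_0^u\varrho(v)1_{[0,\bar S_i]}(v)\,dv .$$

This function fixes $0$ and $\bar S_i$, and it satisfies $|\vartheta(u)-u|+|\vartheta'(u)|\le K\varrho(u)$. Given $\mathcal H$, the vector $\bar h$ is Gaussian with covariance at most $KI$. The Gaussian Poincaré inequality in $L^1$ (Pisier (1986)) and (17) give

$$\mathbf E_\Omega\left|\vartheta(\bar F_k)-\mathbf E[\vartheta(\bar F_k)\mid\mathcal H]\right|\le K\,\mathbf E_\Omega\left[\varrho(\bar F_k)\|\nabla\bar F(\bar h)\|_2\right]\le K\sqrt{\varepsilon+\beta}+o(1).$$

Thus $X_i'$ is within $K\sqrt{\varepsilon+\beta}+o(1)$ of an $\mathcal H$-measurable vector in $L^1$.

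For each $j$, let $\tilde X_j$ be the conditional mean of $X_j'$ given $G'$ without the off-diagonal entries of row $j$ and column $j$. Then $\tilde X_i=\mathbf E[X_i'\mid\mathcal H]$. Since the entries are bounded,

$$\mathbf E\|X'-\tilde X\|^2\le(K\sqrt{\varepsilon+\beta}+o(1))\,m .$$

Let $\mathcal E'$ be the function (1) for $G'$. For $j\ne k$, the entry $G'_{jk}$ is independent of $(\tilde X_j,\tilde X_k)$. Hence $\mathbf E\,\mathcal E'(\tilde X)=O(\sqrt m)$. Also, $|\mathcal E'(X')-\mathcal E'(\tilde X)|\le K\|G'\|_2\|X'-\tilde X\|$. Therefore

$$|\mathbf E\,\mathcal E'(X')|\le(K(\varepsilon+\beta)^{1/4}+o(1))\,m$$

along the subsequence. Since $\varepsilon$ is arbitrary, the proposition follows. $\square$

**Theorem 5.2.** *There are constants $\sigma_1$ and $c_1>0$ with the following property. Consider a sequence of problems with $m\to\infty$ that satisfy Assumption 2.1 and*

$$\sigma\ge\sigma_1,\qquad f(X^{\rm nv})-\min_{\mathcal F}f\le c_1\sigma m .\tag{18}$$

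*For every measurable choice of global minimizers, there is $\delta>0$ such that*

$$\limsup_{m\to\infty}d_m(t)\ge\delta\qquad\text{for all }0<t<1 .$$

*Proof.* Let $e=(e_1-e_2)/\sqrt2$ and $u_1=\pm1/(NL)$, with an independent fair sign. Define successively

$$u_i=-\frac1{NL}\operatorname{sign}\sum_{j<i}(G_s)_{ij}u_j .$$

The $u_i$ are independent and symmetric, and $\mathbf E\,u^TGu\le-cm^{3/2}$. The strategy $X^\circ=X^{\rm nv}+ue^T$ is feasible. Reversing $u_1$ reverses $u$, so the terms of $\hat f(X^\circ)$ that are linear in $u$ have mean zero. It follows that

$$\min_{\mathcal F}f+\mathbf E\,\mathcal E(\hat X)\le\mathbf E\hat f(X^\circ)\le f(X^{\rm nv})+Km-c\sigma m .$$

For small $c_1$ and large $\sigma_1$, we obtain $\mathbf E\,\mathcal E(\hat X)\le-c\sigma m/3$.

By Theorem 5.1, we may take $\beta=K/\sigma_1^2$ in Proposition 5.1. Stability would then imply $c/3\le K\sigma_1^{-1/2}$. This is false for large $\sigma_1$, so the sequence is chaotic. $\square$

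The theorem applies to every subsequence, although $\delta$ may depend on the sequence. The second condition in (18) holds automatically when $\mu=0$ and $\Gamma$ is symmetric, since the naive strategy is then optimal (Moazeni et al. (2008), Proposition 2.1). It also holds for large $\sigma$ when $\|\Theta\|_2$ and $\mu\tau\|C\|_2$ are bounded. Some such condition is necessary: a sufficiently large risk term forces immediate liquidation, which is stable.

Chaos in the strategy need not imply a large relative loss. By (1), with probability at least $1-e^{-cm}$,

$$f(\hat X)-\min_{\mathcal F}f\le2\max_{\mathcal F}|\mathcal E|\le K\sigma m .$$

Suppose that $\rho$ is fixed, that $\mu=0$, and that $\Theta$ is symmetric with entries bounded below by a positive constant. Then $\min_{\mathcal F}f$ is of order $m^2$, and the relative loss is $O(m^{-1/2})$. Nevertheless, by Theorems 5.1 and 5.2, all but $O(\log m)$ assets are sold in single blocks, and the choice of their periods is chaotic.

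## 6 Concluding Remarks

We have studied how Gaussian errors in the impact matrices affect sell-only execution over a fixed number of periods, under Assumption 2.1. For errors of order $m^{-1/2}$ per entry, the constraints provide a stability margin that does not shrink with the size of the portfolio. The strategy remains unique and Lipschitz for a range of indefinite Hessians. Its actual and estimated values follow from two $N\times N$ matrix equations, throughout the convex range and slightly beyond it.

For errors that satisfy (18), the constraints keep the loss bounded but no longer make the strategy reproducible. In particular, when the naive strategy is optimal, reproducibility for a growing portfolio requires errors per entry of order at most $m^{-1/2}$. The errors of an unstructured estimate must thus decrease as assets are added.

Several questions remain open. The margin $\eta$ obtained from our proof is small and the threshold $\sigma_1$ is large, so there is a range of error levels that we do not classify. It is natural to ask when the transition occurs exactly where the spectral radius of $\mathcal T$ reaches one. It would also be useful to treat correlated or non-Gaussian errors, and to let the number of periods grow with the number of assets.
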